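\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Refx}{Ref}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\Eval}{Eval}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}

\title{Canonical labeling and exactly invariant data augmentation\\ in the square root of the individualization-refinement tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individualization refinement node initialization (IRNI) makes graph neural networks universal by marking a graph along a random walk in its individualization-refinement (IR) tree. A graph then has some number $N$ of non-isomorphic augmentations, and the network is invariant only in distribution. About $\sqrt N$ walks are known to suffice for testing isomorphism, whereas the standard way of choosing an augmentation canonically may have to visit all $N$.
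We show that the square root suffices for canonization too. For every polynomial-time refinement and cell selector, we give a deterministic algorithm that takes a key of polynomial length and computes a canonical leaf and the automorphism group in polynomial space. Its output is correct for every key. For all but an exponentially small fraction of the keys, it runs in time $\sqrt N\poly(n)$ on all $n$-vertex graphs simultaneously. This yields universal networks that are exactly invariant and need one forward pass. The exponent $1/2$ is optimal for black-box algorithms. For every $\eta>0$ there are graphs on which conventional IR canonization takes $N^{1-\eta}$ steps, despite pruning by invariants and automorphisms.
\end{abstract}

\section{Introduction}

Message passing neural networks (MPNNs) cannot separate graphs that color refinement fails to separate \citep{xu,morris}. Random data augmentations (RDAs) remove this limitation by attaching random labels to the vertices \citep{murphy,dasoulas,sato,abboud}. \citet{franks} unified these methods in the IRNI framework, where the labels record a random root-to-leaf walk in the search tree of a graph isomorphism solver.

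Universality is bought here with randomness. If a graph has $N$ non-isomorphic augmentations, the network may see it in $N$ different ways and answer differently on each. \citet{franks} reduce the randomness by refinement and average over what is left by ensembling. They observe that ensembling resembles the isomorphism test of \citet{as-dejavu,as-search}, which needs only about $\sqrt N$ random walks.

The resemblance raises a question: do $\sqrt N$ walks suffice to remove the randomness altogether? The birthday paradox alone does not answer it. An isomorphism test holds two graphs, samples $\sqrt N$ leaves for each, and looks for a match afterwards. An augmentation sees one graph at a time. It must commit to a single leaf, and that leaf must match the one chosen for every other copy of the graph. This is the canonical labeling problem. IR solvers handle it by searching for an extremal leaf \citep{mckay}, and the square-root traversals do not apply to that search.

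\paragraph{Our contributions.}
We answer the question positively, up to a polynomial factor and without any probability of error.
\begin{itemize}
\item We compute a canonical leaf of any IR tree, together with the automorphism group, in time $\sqrt N\poly(n)$ and space $\poly(n)$ (Theorem~\ref{th:main}). The algorithm uses a key of polynomial length, which is drawn once and may be public. Every key gives a true canonical form, and almost every key gives the time bound on all graphs at once. No random oracle or hardness assumption is used. To our knowledge, polynomial space at this running time is new even for isomorphism testing.

\item We show that $O(T)$ dependent walks raise the probability that two augmentations agree by a factor of order $T^2$, until it becomes constant (Theorem~\ref{th:tradeoff}). This holds for general samplers. As an application beyond graphs, we obtain keyed canonical forms for binary linear codes of length $n$ in time $2^{n/2+o(n)}$ and quasipolynomial space (Corollary~\ref{cor:codes}).

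\item We turn every compatible instance of IRNI into an augmentation that is deterministic, exactly invariant and universal, at the cost just stated (Corollary~\ref{cor:gnn}).

\item We prove that the quadratic gain is optimal for black-box algorithms (Theorem~\ref{th:blackbox}), and that the usual pruning rules cannot achieve it (Theorem~\ref{th:pruning}).
\end{itemize}

\paragraph{Why feed the augmentation back.}
A leaf of an IR tree orders the vertices, so it provides a relabeled copy of the input. Two computations that reach matching leaves hold the \emph{same} copy, bit for bit. If each starts its next walk in that copy and steers it by a hash of that copy, they continue identically, although neither knows that they have met. A birthday collision thus becomes lasting agreement.

Two further steps lead to the theorem. First, a layered form of this process can be analyzed with $4$-wise independent hashing, which gives short keys and small space. Second, the result can be certified. We divide the nodes of the tree between two players so that each has a strategy of size about $\sqrt N$. Opposing strategies always meet in a leaf, and this prevents two different outputs from both being certified.

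\section{Related Work}

\citet{mckay} describe canonical labeling by IR. The closest work to ours is that of \citet{as-search}. In an abstract model of IR trees, they give a Monte Carlo isomorphism test whose cost is quasilinear in the square root of the tree size, and a Las Vegas test of similar cost for bounded degree. They also prove nearly matching lower bounds, and a linear lower bound for deterministic algorithms. Their tests compare two trees and store the visited leaves. They do not produce canonical forms. \citet{rosenbaum} obtains deterministic square-root speedups for isomorphism tests by splitting the choices between the two inputs. \citet{neuen} prove exponential lower bounds for IR from the multipedes of \citet{gurevich}. Outside the IR paradigm, \citet{babai} computes canonical forms in quasipolynomial time. Our bound is instance-wise and does not improve the worst-case complexity of graph canonization.

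Walks steered by a hash of their current state go back to \citet{pollard}. They are used to synchronize parties that cannot communicate in distributed discrete logarithms \citep{dkk} and in hashing for shifts \citep{boyle}. \citet{bsw} use coalescing paths in a butterfly network to evaluate a Boolean function without error from about the square root of its input bits. These synchronization results rely on a known group or network of positions, which an IR tree does not supply. Layered hash functions of bounded independence were introduced for low-space collision search by \citet{cjww}, and \citet{lyu} simplified their analysis. We take the idea of layers from them. Our recursion and its drift analysis are different and are modeled on the additive coalescent \citep{aldous}. The order of composition in Theorem~\ref{th:coalesce} is that of coupling from the past \citep{propp}. That opposing strategies meet in a leaf is familiar from game-tree search \citep{knuth}.

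In geometric deep learning, exact invariance can be obtained by averaging over a frame or weighted frame \citep{puny,dym}. For IRNI, this amounts to ensembling over all $N$ augmentations.

\section{Background}

\subsection{Graphs and Colorings}

Let $n\ge2$ and $V=\{1,\dots,n\}$. A \emph{coloring} is a surjection from $V$ onto some $\{1,\dots,k\}$, and its \emph{cells} are its color classes. It is \emph{discrete} if $k=n$, in which case it is a permutation of $V$. A colored graph $X$ is a graph on $V$ with a coloring. Real feature vectors can be turned into colors by ranking them lexicographically. Permutations act on the right, and isomorphisms preserve colors.

A partition is \emph{equitable} if any two vertices of one cell have equally many neighbors in each cell. Color refinement, written $\CR$, computes the coarsest equitable partition that refines the given coloring.

\subsection{Individualization Refinement Trees}

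We follow \citet{franks}. A \emph{refinement} $\Refx$ assigns to $X$ and a vertex sequence $\nu$ a coloring in which every vertex of $\nu$ is a singleton. If this coloring is not discrete, a \emph{cell selector} $\Sel$ chooses one of its non-singleton cells. Both commute with relabeling the vertices. We fix both and assume that they are computable in polynomial time.

The nodes of the IR tree $\Gamma(X)$ are pairs $u=(X,\nu)$. The root has the empty sequence, and the children of $u$ arise by appending a vertex of the selected cell. A node has at most $n$ children, and the tree has at most $n$ levels. Two nodes, possibly of different trees, are \emph{isomorphic} if a permutation maps one pair to the other. We write $\Aut(u)$ for the automorphisms of $X$ that fix $\nu$ pointwise, and $u|_k$ for the ancestor of $u$ at depth $k$. A node can be encoded by $3n^2$ bits.

A leaf $z$ has a discrete coloring $\lambda(z)$. Its \emph{form} is
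\[ [z]:=z^{\lambda(z)}. \]
The form is itself a leaf, in the tree of a relabeled copy of $X$. Let $\cL(u)$ be the set of forms of the leaves below $u$, and let $N(u):=|\cL(u)|$. For the root we write $N(X)$.

We specify walks by elements $\omega=(\omega_0,\dots,\omega_{n-1})$ of $(\Z_{n!})^n$. At a node of depth $i$ with $d$ children, numbered from $0$ in the order of their last vertices, the walk takes child number $\omega_i\bmod d$. Let $W(u,\omega)$ be the form of the leaf reached from $u$. For uniform $\omega$ this is the usual random IR walk, and we denote the distribution of $W(u,\omega)$ by $p_u$. The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $u$ and $u'$ be nodes of depth $k$.
\begin{enumerate}
\item[(a)] Two leaves have the same form if and only if they are isomorphic. For a leaf $z$, the group $\Aut(z)$ is trivial.
\item[(b)] If $u\cong u'$, then $\cL(u)=\cL(u')$ and $p_u=p_{u'}$.
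\item[(c)] If $y\in\cL(u)$, then $y|_k\cong u$. Hence $\cL(u)\cap\cL(u')=\emptyset$ if $u\not\cong u'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\lambda(z^\sigma)=\sigma^{-1}\lambda(z)$. So $[z^\sigma]=[z]$, and $z^\sigma=z$ forces $\sigma=1$. Together with $[z]\cong z$, this gives (a) and (c). An isomorphism from $u$ to $u'$ maps the subtree of $u$ onto that of $u'$, which gives (b).
\end{proof}

In particular, $N(X)$ is the number of leaves of $\Gamma(X)$ divided by $|\Aut(X)|$.

\subsection{Random Data Augmentations}

The augmentation $(n-1)$-IRNI draws a leaf by a random IR walk and pads its sequence invariantly to length $n-1$. It then appends to the features the indicator of the $i$-th vertex of the sequence, for every $i$. No leaf is a prefix of another, so two leaves give isomorphic augmented graphs exactly if they are isomorphic. Thus $N(X)$ is the number of isomorphism types of augmentations of $X$. Relational pooling \citep{murphy} and CLIP \citep{dasoulas} correspond to particular refinements.

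A refinement is \emph{compatible} if its partitions are coarser than or equal to those that $\CR$ computes after individualizing $\nu$. \citet{franks} prove that MPNNs with $(n-1)$-IRNI are universal for compatible refinements.

\section{Canonical Augmentation by Individualization Refinement}

We first make walks coalesce with constant probability, and then with overwhelming probability at a cost that adapts to the instance. Next we construct certificates. Finally we combine the two into the canonization algorithm.

\subsection{Coalescing Walks}

A \emph{resampler} consists of a set $\cX\subseteq\{0,1\}^m$, a distribution $p$ on $\cX$, and a map $S\colon\cX\times\Omega\to\cX$, where $\Omega$ is a finite product of finite cyclic groups. We require that, for every $x\in\cX$ and uniform $\omega$, the value $S(x,\omega)$ has distribution $p$. Put
\[ \Phi:=\Big(\sum_{x}p(x)^2\Big)^{-1/2},\qquad\text{so that}\qquad 1\le\Phi\le\sqrt{|\cX|}. \]
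By Lemma~\ref{lem:basic}, every node $u$ of depth $k$ gives a resampler
\begin{equation}\label{eq:resampler}
\cX=\cL(u),\qquad p=p_u,\qquad S(y,\omega)=W(y|_k,\omega).
\end{equation}
The walk in \eqref{eq:resampler} takes place in the relabeled graph contained in $y$. It does not depend on how the original input was labeled.

We need hash functions with short descriptions.

\begin{lemma}\label{lem:hash}
Let $G$ be a finite abelian group. For $I\subseteq\{1,\dots,m\}$ with $|I|\le3$, let $a_I\in G$ be independent and uniform. Then the values of $h(x)=\sum_I a_I\prod_{i\in I}x_i$ on $\{0,1\}^m$ are uniform and $4$-wise independent.
\end{lemma}
\begin{proof}
Take up to four distinct points. For each of them, some product of at most three factors $x_i$ or $1-x_i$ is $1$ at that point and $0$ at the others. So evaluation at these points is a surjective homomorphism on the group of coefficient vectors.
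\end{proof}

Every hash function below is drawn in this way, independently of the others. Given a \emph{budget} $T\ge2$, put
\[ \tau=\lceil\ln T\rceil,\qquad \varepsilon=\frac1{10\tau},\qquad J=10\tau^2 . \]
Draw hash functions $h_j=(g_j,r_j)\colon\{0,1\}^m\to\Z_{10\tau}\times\Omega$ for $1\le j\le J$. Let $F_0$ be the identity on $\cX$, and define
\begin{equation}\label{eq:layers}
F_{j+1}:=\varphi_{j+1}\circ F_j,\qquad
\varphi_{j+1}(y):=\begin{cases}F_j\big(S(y,r_{j+1}(y))\big)&\text{if }g_{j+1}(y)=0,\\ y&\text{otherwise.}\end{cases}
\end{equation}
Each layer thus replaces an $\varepsilon$-fraction of the current results by new results of the earlier layers.

For fixed hash functions, let $\mu_j$ be the distribution of $F_j(x)$ with $x\sim p$. Put $c_j=\sum_y\mu_j(y)^2$ and $\Phi_j=c_j^{-1/2}$. A layer multiplies the expected cost by $1+\varepsilon$. It multiplies a small $c_j$ by about $1+2\varepsilon$, because either of two results may jump onto the other. The next lemma shows that this growth is not due to rare events.

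\begin{lemma}\label{lem:drift}
Conditionally on $h_1,\dots,h_j$,
\[ \E\,c_{j+1}\le(1+2\varepsilon)c_j\qquad\text{and}\qquad \E\,\Phi_{j+1}\le(1-\varepsilon+5\varepsilon^2)\Phi_j+\tfrac52\varepsilon . \]
\end{lemma}
\begin{proof}
Write $\mu_y=\mu_j(y)$, $c=c_j$, $\varphi=\varphi_{j+1}$ and $t=\sum_y\mu_y^3$, so that $t\le c^{3/2}\le c$. The variables $\varphi(y)$ are $4$-wise independent, and $\varphi(y)$ has distribution $(1-\varepsilon)\delta_y+\varepsilon\mu$. With the sum over ordered pairs,
\[ \Delta:=c_{j+1}-c=\sum_{y\ne z}\mu_y\mu_z\,\mathbf 1[\varphi(y)=\varphi(z)]\ \ge0 . \]
For distinct $y,z,w$ we have
\begin{align*}
\Pr[\varphi(y)=\varphi(z)]&=\varepsilon(1-\varepsilon)(\mu_y+\mu_z)+\varepsilon^2c,\\
\Pr[\varphi(y)=\varphi(z)=\varphi(w)]&=\varepsilon^2(1-\varepsilon)(\mu_y^2+\mu_z^2+\mu_w^2)+\varepsilon^3t\ \le\ \varepsilon^2c .
\end{align*}
The first line gives $\E\Delta=2\varepsilon(1-\varepsilon)(c-t)+\varepsilon^2c(1-c)$. Hence
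\[ 2\varepsilon c\,(1-\varepsilon-\sqrt c)\le\E\Delta\le2\varepsilon c, \]
which proves the first claim.

Now expand $\E\Delta^2$ as a sum over two pairs. Disjoint pairs contribute at most $(\E\Delta)^2\le4\varepsilon^2c^2$, by $4$-wise independence. Pairs with exactly one common element contribute at most $4\sum_{y,z,w}\mu_y^2\mu_z\mu_w\,\varepsilon^2c=4\varepsilon^2c^2$. Pairs with the same two elements contribute at most
\[ 2\sum_{y,z}\mu_y^2\mu_z^2\big(\varepsilon(\mu_y+\mu_z)+\varepsilon^2c\big)=4\varepsilon tc+2\varepsilon^2c^3 . \]
Altogether $\E(\Delta/c)^2\le10\varepsilon^2+4\varepsilon\sqrt c$. Since $(1+a)^{-1/2}\le1-\frac a2+\frac38a^2$ for all $a\ge0$, we obtain
\[ \E\,\Phi_{j+1}\le\Phi_j\Big(1-\varepsilon(1-\varepsilon-\sqrt c)+\tfrac38\big(10\varepsilon^2+4\varepsilon\sqrt c\big)\Big). \]
The second claim follows because $\Phi_j\sqrt c=1$.
\end{proof}

\begin{theorem}\label{th:tradeoff}
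Let $x,x'\sim p$ be independent of each other and of the hash functions. Then
\[ \frac1{49}\min\Big\{1,\frac{T^2}{\Phi^2}\Big\}\ \le\ \Pr[F_J(x)=F_J(x')]\ \le\ \frac{9T^2}{\Phi^2}. \]
Drawing $x$ and computing $F_J(x)$ takes at most $3T$ calls of $S$ in expectation. The computation stores $O(J)$ elements and counters, and evaluates at most $J$ hash functions per call.
\end{theorem}
\begin{proof}
The probability in question is $\E c_J$. We have $\varepsilon J=\tau$ and $T\le e^\tau\le3T$. So Lemma~\ref{lem:drift} gives $\E c_J\le e^{2\tau}c_0\le9T^2/\Phi^2$. As $\varepsilon-5\varepsilon^2\ge\varepsilon/2$ and $5\varepsilon^2J=1/2$, it also gives
\[ \E\,\Phi_J\le e^{1/2-\tau}\Phi+5\le7\max\{1,\Phi/T\}. \]
The lower bound follows from Jensen's inequality $\E c_J\ge(\E\,\Phi_J)^{-2}$.

Let $\kappa_j$ be the expected number of calls for drawing $x$ and computing $F_j(x)$. The point $F_j(x)$ is independent of $h_{j+1}$. Given $x$ and $h_1,\dots,h_j$, layer $j+1$ therefore acts with probability $\varepsilon$, and then draws a sample from $p$ and applies $F_j$ to it. Thus $\kappa_{j+1}=(1+\varepsilon)\kappa_j$ and $\kappa_J\le e^\tau\le3T$. The recursion \eqref{eq:layers} has depth $J$, and each call of $S$ starts one pass through at most $J$ layers.
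\end{proof}

\subsection{Complete Coalescence}

Two inputs that have merged stay merged under all further maps. We use this to merge all of $\cX$. A \emph{key} is a list of hash coefficients and elements of $\Omega$, and a random key has independent uniform entries.

\begin{theorem}\label{th:coalesce}
Let $b\ge1$ be an integer. There is a deterministic algorithm that, given $m$, $\Omega$, $b$, a key and oracle access to the map $S$ of a resampler, computes a map $\rho\colon\cX\to\cX$ with the following properties.
\begin{enumerate}
\item[(a)] The key length, the workspace and the time per call of $S$ are polynomial in $m$, $\log|\Omega|$ and $b$. For every key, an evaluation of $\rho$ makes $O((b+m)2^m)$ calls.
\item[(b)] For each resampler, the following holds with probability at least $1-2^{-b}$ over the key: $\rho$ is constant on $\cX$, and every evaluation makes $O((b+m)\Phi)$ calls.
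\end{enumerate}
\end{theorem}
\begin{proof}
A \emph{run} from $(x,\omega)$ with budget $T$ computes $F_J(S(x,\omega))$, and aborts if this would take more than $600T$ calls. For uniform $\omega$, it aborts with probability at most $1/200$, by Markov's inequality.

Consider two runs with the same hash functions and independent uniform $\omega,\omega'$. Let $q_T$ be the probability that both finish and their results agree. This probability does not depend on the two starting elements. By Theorem~\ref{th:tradeoff},
\begin{equation}\label{eq:gap}
q_T\ge\tfrac1{49}-\tfrac1{100}>\tfrac1{100}\quad\text{if }T\ge\Phi,\qquad\qquad q_T<\tfrac1{400}\quad\text{if }T\le\Phi/64 .
\end{equation}
Let $K=C(b+m)$ for a large absolute constant $C$. Let $T_0$ be the least power of two with $T_0\ge\max\{2,\Phi\}$. Then $T_0\le2\Phi$ and $T_0\le2^m$.

\emph{Merging.} A \emph{round} with budget $T$ has its own layers and one more hash function $r_0$ with values in $\Omega$. It maps $x$ to the result of the run from $(x,r_0(x))$, or to $x$ if that run aborts. A round merges any two given distinct elements with probability at least $q_T$. For $T=2,4,\dots,2^{m+6}$, let $M_T$ be a composition of $K$ independent rounds. By \eqref{eq:gap}, the map $M_{T_0}$ is constant except with probability at most $2^{2m}\,0.99^K$.

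\emph{Choosing the budget.} For each $T=2,4,\dots,2^m$, the key also specifies $K$ independent trials. A trial consists of layers for budget $T$ and elements $\omega,\omega'$. It \emph{succeeds at} $x$ if the runs from $(x,\omega)$ and $(x,\omega')$ finish and agree. Let $T(x)$ be the first budget for which at least $K/200$ trials succeed at $x$, or $2^m$ if there is none. By \eqref{eq:gap} and Hoeffding's inequality,
\[ \Phi/64<T(x)\le T_0\qquad\text{for all }x\in\cX, \]
except with probability at most $m2^me^{-K/80000}$. For large $C$, the two exceptional probabilities sum to at most $2^{-b}$.

\emph{The map.} Applying the largest budget first, define
\[ \rho(x):=\big(M_2\circ M_4\circ\dots\circ M_{64T(x)}\big)(x). \]
Computing $T(x)$ and $\rho(x)$ takes $O(K\,T(x))$ calls. This proves (a) and the cost bound in (b). Outside the exceptional events, $64T(x)\ge T_0$ for every $x$. So $\rho(x)$ is always the image of the constant value of $M_{T_0}$ under the same remaining maps.
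\end{proof}

From now on, $\rho_k$ denotes this map for the resamplers \eqref{eq:resampler} at depth $k$, with $m=3n^2$. For a fixed key, $\rho_k(y)$ depends only on $k$ and the string $y$. It maps $\cL(u)$ into itself for every node $u$ of depth $k$.

Along with each form computed from a leaf below $u$, we keep the product of the relabelings used so far. So we can always recover a leaf below $u$ that has this form. For most keys, $\rho_0$ is already a canonical form. It remains to make the output correct for all keys.

\subsection{Certificates}

Fix an arbitrary key and a starting node $u$. For an inner node $v$ in the subtree of $u$, let $d(v)$ be the number of isomorphism classes among its children. We assign the inner nodes to two players $A$ and $B$ by means of counters, starting from $\alpha(u)=\beta(u)=1$.
\begin{itemize}
\item If $\alpha(v)\le\beta(v)$, then $A$ owns $v$, and its children get the counters $\big(d(v)\alpha(v),\,\beta(v)\big)$.
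\item Otherwise $B$ owns $v$, and its children get the counters $\big(\alpha(v),\,d(v)\beta(v)\big)$.
\end{itemize}
By induction, $\alpha(v)$ and $\beta(v)$ differ by a factor of at most $n$.

For $P\in\{A,B\}$, a \emph{$P$-strategy at $u$} is a subtree rooted at $u$ of the following kind. At each of its nodes owned by $P$, it contains one child from every isomorphism class. At each of its nodes owned by the opponent, it contains exactly one child.

We evaluate a strategy from the bottom up. The \emph{value} of a leaf is its form. An inner node of depth $k$ has value $x$ if every one of its children in the strategy has a value $y$ with $\rho_k(y)=x$. If there is no such $x$, its value is undefined. The value of the strategy is that of $u$. A defined value of $v$ always lies in $\cL(v)$.

\begin{lemma}\label{lem:meet}
Let $u\cong u'$. If an $A$-strategy at $u$ and a $B$-strategy at $u'$ both have defined values, then these values are equal.
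\end{lemma}
\begin{proof}
We descend in both strategies, keeping a pair of isomorphic nodes with equal counters. If they are inner nodes, they have the same owner. The opponent's strategy contains one child, and the owner's strategy contains a child isomorphic to it. These children again have equal counters. The descent ends in isomorphic leaves, which have the same form. Both values arise from this form by applying the same maps $\rho_k$ in the same order.
\end{proof}

The \emph{weight} of a strategy is the sum of $\sqrt{N(v)}$ over its nodes $v$. It will bound the cost of evaluation. Call a child a \emph{representative} if it is the first child in its isomorphism class. For $\omega\in(\Z_{n!})^n$, let $P_\omega(u)$ be the following $P$-strategy. At nodes owned by $P$, it takes all representatives. At any other inner node $v$, of depth $i$, it takes representative number $\omega_i\bmod d(v)$.

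\begin{lemma}\label{lem:light}
For uniform $\omega$, the expected weight of $P_\omega(u)$ is at most $n^{3/2}\sqrt{N(u)}$.
\end{lemma}
\begin{proof}
We treat $P=A$, the other case being symmetric. Let $R_i$ be the set of nodes of depth $i$ that are reached from $u$ through representatives. A uniform walk through representatives visits $v\in R_i$ with probability $1/(\alpha(v)\beta(v))$. Moreover, by Lemma~\ref{lem:basic}, $N(v)$ is the sum of $N(w)$ over the representatives $w$ among the children of an inner node $v$. Hence
\[ \sum_{v\in R_i}\frac1{\alpha(v)\beta(v)}\le1\qquad\text{and}\qquad\sum_{v\in R_i}N(v)\le N(u). \]
The node $v$ belongs to $A_\omega(u)$ with probability $1/\beta(v)\le\sqrt{n/(\alpha(v)\beta(v))}$. By the Cauchy--Schwarz inequality, level $i$ contributes at most $\sqrt{nN(u)}$ to the expected weight. There are at most $n$ levels.
\end{proof}

\subsection{Canonical Labeling and IRNI}

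Strategies refer to the isomorphism classes of children, and hence to $\Aut(X)$. We therefore have to certify the group as well. The proof does this inductively along one carefully chosen path.

\begin{theorem}\label{th:main}
For every polynomial-time refinement and cell selector, there is a deterministic algorithm with the following properties. It takes a key $s$ of length $\poly(n)$ and a colored graph $X$ on $n$ vertices, and it uses space $\poly(n)$.
\begin{enumerate}
\item[(a)] For every key, it returns generators of $\Aut(X)$ and a leaf $z_s(X)$ of $\Gamma(X)$ such that
\[ [z_s(X)]=[z_s(X')]\iff X\cong X'. \]
\item[(b)] For all but a $2^{-n^4}$ fraction of the keys, it runs in time $\sqrt{N(X)}\poly(n)$ on every $X$.
\item[(c)] For every $X$, its expected time over a random key is $\sqrt{N(X)}\poly(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=3n^2$ and $b=n^4+m+2$. The key consists of a key for Theorem~\ref{th:coalesce} and elements $\omega^1,\dots,\omega^b$ of $(\Z_{n!})^n$.

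\emph{The canonical form.} Suppose that some $A$-strategy and some $B$-strategy at the root of $\Gamma(X)$ have defined values. By Lemma~\ref{lem:meet}, all defined values of strategies at the root then coincide, and we let $C_s(X)$ be this value. Otherwise, let $C_s(X)$ be the lexicographically least form of a leaf. Isomorphisms carry strategies to strategies and preserve values, so $C_s$ is isomorphism-invariant. It also contains a copy of $X$. It suffices to compute $\Aut(X)$ and a leaf of form $C_s(X)$.

\emph{A subroutine.} Let $H\le\Aut(X)$ be given by generators, and write $H_v=H\cap\Aut(v)$. Pointwise stabilizers, their orders and their orbits are computable in deterministic polynomial time \citep{fhl}. The procedure $\Eval(P,u,H)$ evaluates $P_{\omega^1}(u),\dots,P_{\omega^b}(u)$ by depth-first search, using the orbits of $H_v$ on the children of $v$ in place of their isomorphism classes. It interleaves the $b$ computations step by step and returns the result of the first to finish. This result may be ``undefined''.

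If $H_u=\Aut(u)$, then $H_v=\Aut(v)$ for all $v$ below $u$. In that case the orbits are the isomorphism classes, and $\Eval$ returns the value of a genuine $P$-strategy at $u$.

\emph{The algorithm.}
\begin{enumerate}
\item Take any root-to-leaf path $u_0,u_1,\dots$. For each inner node $u_i$ and each child $w$ of $u_i$, apply $\rho_{i+1}$ to the form of some leaf below $w$. Recover a leaf $z_w$ below $w$ with the resulting form. Whenever $[z_w]=[z_{u_{i+1}}]$, record the automorphism of $X$ that maps $z_{u_{i+1}}$ to $z_w$. Let $H$ be the group generated by the recorded automorphisms.
\item Take a root-to-leaf path $v_0,v_1,\dots$ in which $v_{i+1}$ minimizes $|H_w|$ among the children $w$ of $v_i$. For each inner node $v_i$ and each child $w$ outside the $H_{v_i}$-orbit of $v_{i+1}$, check that $\Eval(A,w,H)$ and $\Eval(B,v_{i+1},H)$ are defined and different.
\item Check that $\Eval(A,v_0,H)$ and $\Eval(B,v_0,H)$ are defined. If all checks have passed, return $H$ and a leaf whose form is $\Eval(A,v_0,H)$.
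\item If a check has failed, compute $\Aut(X)$ and a leaf of form $C_s(X)$ by exhaustive search.
\end{enumerate}

\emph{Correctness.} Suppose that all checks pass. We prove $H_{v_i}=\Aut(v_i)$ by descending induction on $i$. At the leaf, both groups are trivial. Assume the claim for $i+1$, let $\sigma\in\Aut(v_i)$, and put $w=v_{i+1}^\sigma$. This is a child of $v_i$. By the choice of the path,
\[ |\Aut(w)|=|\Aut(v_{i+1})|=|H_{v_{i+1}}|\le|H_w|, \]
so $H_w=\Aut(w)$. If $w$ were outside the $H_{v_i}$-orbit of $v_{i+1}$, Step~2 would have found genuine opposing strategies with different values at the isomorphic nodes $w$ and $v_{i+1}$. This contradicts Lemma~\ref{lem:meet}. So $w=v_{i+1}^\theta$ for some $\theta\in H_{v_i}$. Then $\sigma\theta^{-1}\in\Aut(v_{i+1})\le H$, and hence $\sigma\in H$.

It follows that $H=\Aut(X)$. The two strategies in Step~3 are therefore genuine, and their value is $C_s(X)$.

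\emph{Exhaustive search and space.} Step~4 finds generators of $\Aut(X)$ by trying all permutations and keeping only those automorphisms that enlarge the group. It decides recursively whether player $P$ can give a node $v$ the value $x$. For a leaf, this means $x=[v]$. For an inner node of depth $k$, call a child $w$ \emph{suitable} if $P$ can give $w$ some value $y\in\cL(w)$ with $\rho_k(y)=x$. If $P$ owns $v$, every child must be suitable. Otherwise, some child must be. We enumerate $\cL(w)$ by enumerating the leaves below $w$. This recursion has depth at most $n$ and branching at most $n\cdot n!$, and it determines $C_s(X)$.

Each step of the algorithm consists of polynomially many depth-first computations of polynomial depth. By Theorem~\ref{th:coalesce}(a), the algorithm uses polynomial space and time $2^{O(n^3)}$ for every key.

\emph{Running time.} Call a key \emph{good} if the following hold for every node $u$ in the tree of every $n$-vertex colored graph.
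\begin{itemize}
\item The conclusion of Theorem~\ref{th:coalesce}(b) holds for the resampler of $u$.
\item For both players $P$, some $P_{\omega^j}(u)$ has weight at most $2n^{3/2}\sqrt{N(u)}$.
\end{itemize}
There are at most $2^m$ nodes in total. By Theorem~\ref{th:coalesce}, Lemma~\ref{lem:light} and Markov's inequality, the fraction of keys that are not good is at most $3\cdot2^{m-b}<2^{-n^4}$.

Let the key be good. For every node $v$ of depth $k$, the map $\rho_k$ is then constant on $\cL(v)$ and takes time $\sqrt{N(v)}\poly(n)$ there. So Step~1 records an automorphism from $u_{i+1}$ to each of its isomorphic siblings. These are coset representatives for the chain $\Aut(u_0)\ge\Aut(u_1)\ge\dots\ge1$, and thus $H=\Aut(X)$. Every strategy has a defined value, and non-isomorphic siblings have different values by Lemma~\ref{lem:basic}(c). Hence all checks pass.

Evaluating a strategy takes $\poly(n)$ times its weight. Each use of $\Eval$ therefore takes time $\sqrt{N(X)}\poly(n)$. Steps~1 to~3 make $O(n^2)$ direct calls to $\Eval$ and the maps $\rho_k$, which proves (b). The other keys contribute $2^{-n^4}2^{O(n^3)}=O(1)$ to the expected time, which proves (c).
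\end{proof}

Let \emph{canonical IRNI} be $(n-1)$-IRNI with the random leaf replaced by $z_s(X)$. The leaf is computed once per graph, and the same key is used for training and prediction.

\begin{corollary}\label{cor:gnn}
For every key, the graph-level output of every MPNN with canonical IRNI is deterministic and isomorphism-invariant. If the refinement is compatible, then every invariant real function on the $n$-vertex colored graphs is computed exactly by such a network.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}(a), two augmented graphs are isomorphic exactly if the inputs are. This gives invariance. For a compatible refinement, color refinement makes every augmented graph discrete, and so distinguishes it from all non-isomorphic ones. On a finite set of graphs, some MPNN with a readout separates all graphs that color refinement distinguishes \citep{xu,morris}. A final multilayer perceptron interpolates the finitely many required values.
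\end{proof}

Theorem~\ref{th:coalesce} needs no tree and also applies to other equivalence problems. We give one example. Two binary linear codes are \emph{equivalent} if they differ by a permutation of the coordinates. \citet{bennett} test equivalence of codes of length $n$ in randomized time $2^{n/2+o(n)}$. We obtain canonical forms within the same time, and in small space.

\begin{corollary}\label{cor:codes}
There is a deterministic algorithm with keys of length $\poly(n)$ that, for all but a $2^{-n}$ fraction of the keys, computes a canonical form for all binary linear codes of length $n$. For these keys, it takes time $\binom nk^{1/2}\exp((\log n)^{O(1)})$ and space $\exp((\log n)^{O(1)})$ on codes of dimension $k$.
\end{corollary}
\begin{proof}
An information set of a code is a set of $k$ coordinates on which a generator matrix is invertible. It determines a generator matrix $(\mathrm{Id}\mid M)$ of an equivalent code, with $M$ unique up to permutations of its rows and columns. Put $M$ into canonical form as a bipartite graph with colored sides, which takes quasipolynomial time \citep{babai}. Let $\cX$ be the set of generator matrices obtained in this way. It depends only on the equivalence class and has at most $\binom nk$ elements.

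For $x\in\cX$, read $\omega\in\Z_{n!}$ as an ordering of the coordinates. Choose an information set of $x$ greedily in this order, and let $S(x,\omega)$ be the associated element of $\cX$. Its distribution depends only on the equivalence class, so this is a resampler. There are at most $2^{n^2}$ codes. Apply Theorem~\ref{th:coalesce} with $b=n^2+n$, starting from the element given by any information set of the input.
\end{proof}

\section{Comparison with Other Strategies}

We compare coalescence with independent sampling, with arbitrary black-box traversals, and with the pruned search of conventional solvers.

\paragraph{Independent samples.}
Let $p$ be uniform on $N$ augmentations, and consider any keyed rule that draws $T$ independent samples and selects one of them. For a fixed key, each augmentation is selected with probability at most $T/N$. Two independent executions thus agree with probability at most $T/N$. For $T\le\sqrt N$, Theorem~\ref{th:tradeoff} achieves order $T^2/N$.

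\paragraph{Black-box traversals.}
Let $N=2^d\ge4$, let $\cX$ be a set of $N$ names, and let $f\colon\F_2^d\to\cX$ be a uniformly random bijection. Consider the resampler $S(x,\omega)=f(f^{-1}(x)+\omega)$. It models a complete binary tree with opaque leaf forms, in which an algorithm may follow any path $\omega$ in the copy given by any known leaf. Call an algorithm \emph{generic} if it only queries and outputs names that it has received as its input or as answers. The following argument is in the style of \citet{shoup}.

\begin{theorem}\label{th:blackbox}
Run a generic algorithm with at most $T$ calls on two independent uniform inputs, using the same key, chosen independently of $f$. The outputs agree with probability at most $(T+1)^2/N$.
\end{theorem}
\begin{proof}
We may assume $2(T+1)\le N$, since the bound is trivial otherwise. Write the inputs as $f(t)$ and $f(t')$. Condition on the key, on $t$ and on the first execution. This reveals $f$ on a set $Q$ of at most $T+1$ points, and $t'$ is still uniform. The second execution sees $f$ at points $t'+a$, with offsets $a$ that it knows.

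Draw in advance a random sequence of distinct names outside $f(Q)$. Simulate the second execution by giving each new offset the next of these names. This produces at most $T+1$ offsets, all independent of $t'$. The real execution can be coupled to follow the simulation until some offset satisfies $t'+a\in Q$. That event has probability at most $(T+1)^2/N$. If it does not occur, the two executions see no common name.
\end{proof}

\paragraph{Pruned search.}
Conventional solvers discard parts of the tree by means of node invariants. Let $\Refx=\CR$, and call two nodes \emph{equivalent} if color refinement does not distinguish the two individualized graphs. Their stable cells then correspond to each other by color. As in the model of \citet{neuen}, we consider selectors that choose corresponding cells at equivalent nodes, and invariants that take equal values at equivalent nodes. We call these \emph{$\CR$-based}.

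In that model, a node equivalent to an ancestor of the output leaf cannot be discarded by the invariant. Even with perfect automorphism pruning, the solver visits one such node from each isomorphism class. The next theorem uses the construction and the shifting argument of \citet{neuen}. What we add is the comparison of the exponent with $N$.

\begin{theorem}\label{th:pruning}
For every $\eta\in(0,1)$ and infinitely many $d$, there is a colored graph $X$ on $O_\eta(d)$ vertices with the following property. For every $\CR$-based selector, $N(X)\le2^d$, and every leaf has an ancestor that is equivalent to at least $2^{(1-\eta)d}$ pairwise non-isomorphic nodes of $\Gamma(X)$.
\end{theorem}
\begin{proof}
Fix a rational $\gamma\in(0,\eta/5]$ and an odd $r\ge3$ with $(1-\gamma)^{\gamma r}\le1/16$ and $(1-2\gamma)^r\le1/4$. Let $d$ be large, with $\gamma d$ an integer. Choose $2d$ independent uniform $r$-subsets of a set $D$ of $d$ variables. We call them \emph{constraints} and count them with multiplicity. With positive probability, both of the following hold.
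\begin{enumerate}
\item[(i)] Every set of at most $(1-\gamma)d$ variables contains fewer than $\gamma d$ constraints.
\item[(ii)] Every $t\in\F_2^D$ that has even weight on all constraints has total weight less than $\gamma d$.
\end{enumerate}
Indeed, (i) fails with probability at most $2^d2^{2d}(1-\gamma)^{\gamma rd}\le2^{-d}$. A vector of weight at least $\gamma d$ is even on a random constraint with probability at most $\frac12(1+(1-2\gamma)^r)+r^2/d\le\frac23$, by comparison with sampling with replacement. So (ii) fails with probability at most $(8/9)^d$.

\emph{The graph.} For each variable $x$, take a color class $\{x^0,x^1\}$. For each constraint $e$, take a color class consisting of the even-weight vectors $a\in\F_2^e$, and join $a$ to $x^{a_x}$ for all $x\in e$. The automorphisms correspond to the vectors $t$ in (ii). A subspace of dimension $k$ contains a vector of weight at least $k$, so $|\Aut(X)|\le2^{\gamma d}$.

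\emph{The tree.} The vertex $x^i$ \emph{touches} $x$, and a vertex of the class of $e$ touches all variables of $e$. For a sequence $\nu$, let $U_0$ be the set of touched variables. Close $U_0$ under the rule that, if exactly one variable of a constraint is missing, it is added. Let $U$ be the closure.

The stable partition at $\nu$ splits exactly the pairs of the variables in $U$, and it splits the class of $e$ according to the restriction to $e\cap U$. These splits are forced, by induction along the closure. The resulting partition is equitable, because no constraint has exactly one variable outside $U$.

A non-singleton cell is either an unsplit pair or has size $2^{|e\setminus U|-1}$. Individualizing one of its vertices enlarges $U$ by at least $1$ or $|e\setminus U|$ variables, respectively. By induction, a node has at most $2^{d-|U|}$ leaves below it. Hence $N(X)\le2^d$.

\emph{Equivalent nodes.} Each closure step adds one variable and completes a new constraint. So by (i), $|U_0|\le(1-2\gamma)d$ implies $|U|<(1-\gamma)d$. At a leaf we have $U=D$, and each individualization touches at most $r$ variables. Every leaf therefore has an ancestor $\nu$ with $(1-2\gamma)d-r\le|U_0|\le(1-2\gamma)d$. Let $Z$ be the space of all $t\in\F_2^U$ that are even on every constraint inside $U$. By (i), $\dim Z\ge(1-3\gamma)d-r$.

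For $t\in Z$, obtain $\nu^t$ from $\nu$ by replacing $x^i$ with $x^{i+t_x}$ and $a\in\F_2^e$ with $a+t|_e$. The sequence $\nu^t$ determines $t$ on $U_0$, and hence on $U$. Adding $t$ to all restrictions to $U$ permutes the stable cells and preserves their initial colors, sizes and neighbor counts. So $\nu^t$ is equivalent to $\nu$. It follows that their prefixes of equal length are equivalent, and that the next vertices lie in corresponding cells. As the selector is $\CR$-based, $\nu^t$ is a node of the tree. These nodes fall into at least $|Z|/|\Aut(X)|\ge2^{(1-4\gamma)d-r}\ge2^{(1-\eta)d}$ isomorphism classes.
\end{proof}

On these graphs, pruned search visits at least $2^{(1-\eta)d}$ nodes. With the same refinement and any polynomial-time $\CR$-based selector, Theorem~\ref{th:main} takes time $2^{d/2}\poly(d)$.

\section{Discussion}

The canonical form depends on the key, just as the form computed by a conventional solver depends on its selector and invariants. Graphs that are to be compared must be processed with the same key. A good key stays fast on inputs chosen with knowledge of it, but we do not construct a good key explicitly. The existence of good keys is consistent with the deterministic lower bound of \citet{as-search}. That bound ranges over all abstract trees, whereas there are only $2^{O(n^2)}$ graphs on $n$ vertices.

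The parameter $N$ counts all leaves up to symmetry. On some graphs, pruning by invariants leaves far fewer than $\sqrt N$ nodes, so neither method dominates the other. Our proofs remain valid if a polynomial-time invariant rule restricts each inner node to a nonempty subset of its children, and $N$ then refers to the smaller tree. Truncating the canonical leaf gives an exactly invariant form of IRNI with few added dimensions. Its cost is still governed by the full tree, since feedback needs a discrete coloring.

We have not optimized the polynomial factor in Theorem~\ref{th:main}, and we report no experiments. For practice, Theorem~\ref{th:tradeoff} is the natural starting point, since it uses at most $3T$ walks on average and no group computations. Our results concern invariance and expressivity. They do not say whether a canonical augmentation generalizes better than an ensemble.

\section{Conclusion}

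The square-root speedup of random IR walks extends from isomorphism testing to canonical labeling, without error and in polynomial space. For graph neural networks, the randomness of an IRNI augmentation can thus be removed at about the square root of the cost of a complete ensemble, and no black-box method does better. It remains open whether a good key can be constructed deterministically.

\end{document}
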